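# Parameter-Free Elicitation of Continuous Signals from Two Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study payments for unverifiable continuous signals when each agent submits, in one round, a signal and a prediction of a peer's signal. Signals are conditionally i.i.d. with a positive continuous joint density, under a common prior that the mechanism does not know. The continuous Bayesian Truth Serum of Radanovic and Faltings works with two agents, but must be given a bound on how fast posteriors change with the signal.

We give a parameter-free mechanism with bounded payments, for two or more agents, in which honesty is an equilibrium for every such prior. The equilibrium is strict exactly when the prior satisfies an explicit betweenness condition. This covers stochastically relevant monotone likelihood ratio models and natural exponential families, and, at almost every signal, generic smooth priors. The condition is optimal: no bounded continuous two-agent mechanism that is truthful for all smooth priors deters a lie that ours fails to deter. Asking each agent for one more number gives strictness for every stochastically relevant prior.

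## Introduction

Sensor readings and expert estimates are usually real numbers that the party collecting them cannot check. Often only two people measure the same quantity, and each can be scored only against the other. The Bayesian Truth Serum (BTS) (Prelec 2004) showed how to score reports without knowing the agents' prior, by asking each agent for a signal and a prediction of other agents' signals. It needs a large population and finitely many signal values.

The continuous BTS (Radanovic and Faltings 2014) removes both restrictions. It penalizes an agent whose signal is close to her peer's while her prediction is far from his. What counts as far is set by a parameter $\Theta$, and their main result (Theorem 3) assumes that $\Theta$ bounds the rate at which true posteriors diverge. The designer therefore still needs quantitative knowledge of the prior. Their parameter-free variant needs a third agent and a divergence that grows with the distance between signals. We ask when two agents are enough without $\Theta$.

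**Contributions.** For conditionally i.i.d. signals with a positive continuous joint density, we prove the following.

- The *cross-ratio BTS* has no parameter, pays in $[0,2]$, and is incentive compatible for every prior and every $n\ge2$. It is strictly so exactly when the prior has no *adjacent* pair of signals (Theorem 1).
- Stochastically relevant monotone likelihood ratio models and natural exponential families have no adjacent pairs, whatever the distribution of the state (Proposition 1). Generic twice continuously differentiable priors have at most countably many (Proposition 2).
- Every bounded continuous two-agent mechanism that is incentive compatible for all smooth priors leaves an agent indifferent between adjacent signals (Theorem 2). In this class ours is thus strict whenever any mechanism is, and no mechanism is strict for all the priors that the continuous BTS handles when given $\Theta$.
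- With one additional reported number, two agents suffice for every stochastically relevant prior, with no parameter (Theorem 3).

## Related Work

Peer prediction (Miller, Resnick, and Zeckhauser 2005) handles continuous signals, but the mechanism must know the prior. The robust versions of the BTS (Witkowski and Parkes 2012; Radanovic and Faltings 2013) serve small populations with finitely many signal values. So do the disagreement mechanism (Kong and Schoenebeck 2018), choice-matching (Cvitanić et al. 2019) and the bilateral BTS (Prelec 2021).

Knowledge-free peer prediction (Zhang and Chen 2014) and differential peer prediction (Schoenebeck and Yu 2023) ask for a prediction that is conditioned on another agent's report. The latter also makes honesty the best-paid equilibrium, a question we do not address.

For continuous signals, Kong et al. (2020) and Song et al. (2026) work within Gaussian models. Peer neighborhood mechanisms (Richardson and Faltings 2024) need no prediction report, but restrict how agents update their beliefs.

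The closest work is (Radanovic and Faltings 2014), from which we take the design of a proper score combined with a consistency penalty that honest agents never pay. Our penalty tests the Cauchy–Schwarz inequality. Kamble et al. (2023) use this inequality for conditionally i.i.d. discrete signals in a mechanism with many tasks. Theorem 3 uses the fact that two posteriors reveal a ratio of prior probabilities, as in (Prelec, Seung, and McCoy 2017).

## The Setting

- There are $n\ge2$ risk-neutral agents, with signals in a nonempty open set $\Sigma\subseteq\mathbb R^d$.
- A *prior* consists of a distribution $\mu$ of a state $\omega$ and densities $f(\cdot\mid\omega)$ on $\Sigma$. Signals are i.i.d. given the state. The agents share the prior, and the center does not know it.
- Throughout, we assume that the marginal density $m(s)=\int f(s\mid\omega)\,d\mu$ is finite, and that
$$p(s,t)=\int f(s\mid\omega)f(t\mid\omega)\,d\mu$$
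is finite, positive and continuous.
- An agent with signal $s$ has the posterior $q_s=p(s,\cdot)/m(s)$ about a peer's signal. The prior is *stochastically relevant* if $q_s\ne q_x$ whenever $s\neq x$.
- Agent $i$ submits an *information report* $x_i\in\Sigma$ and a *prediction report* $y_i$, which is a positive continuous density on $\Sigma$. The honest report is $(s,q_s)$.
- She is matched with a random peer $j$ and paid $\tau(x_i,y_i;x_j,y_j)$. If the mechanism is randomized, $\tau$ is the expected payment.

Against an honest peer, an agent with signal $s$ expects
$$U_s(x,y)=\int q_s(t)\,\tau(x,y;t,q_t)\,dt .$$
The mechanism is *incentive compatible* for a prior if $(s,q_s)$ maximizes $U_s$ for every $s$. It is *strictly* so if the maximizer is always unique. We call $\tau$ *continuous* if it is jointly continuous when densities converge locally uniformly. By Scheffé's lemma, such convergence implies convergence in $L^1$.

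## Background

Let $Y$ be the distribution function of $y$ and $\gamma$ the standard Gaussian measure on $\mathbb R^d$. We score predictions with the rule
$$R(y,t)=1-\int\big(Y(v)-\mathbb 1_{t\le v}\big)^2\,d\gamma(v),$$
where $t\le v$ is meant coordinatewise (Matheson and Winkler 1976). This rule is continuous and takes values in $[0,1]$. If $t$ has density $q$ and distribution function $Q$, reporting $y$ instead of $q$ loses $\int(Y-Q)^2d\gamma$ in expectation. Hence $R$ is strictly proper.

Theorem 3 of (Radanovic and Faltings 2014) concerns stochastically relevant priors on $\Sigma=\mathbb R$ and a divergence $D$. It states that the continuous BTS with parameter $\Theta$ is strictly incentive compatible for $n\ge 2$ if
$$D(q_s\,\|\,q_x)\le\delta\Theta\quad\text{whenever }\delta\in(0,1)\text{ and }|s-x|\le\delta/2. \tag{1}$$

Call a prior *regular* if it is stochastically relevant, has finitely many states, and each $\log f(\cdot\mid\omega)$ is $C^\infty$ with bounded gradient. On $\mathbb R$, a gradient bound $L$ gives $q_s/q_x\le e^{2L|s-x|}$, so (1) holds for the KL divergence with $\Theta=L$. A parameter-free version of their theorem would therefore have to cover all regular priors.

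## Cross-Ratio Bayesian Truth Serum

Two reports $(x,y)$ and $(t,z)$ have the *cross ratio*
$$\rho(x,y;t,z)=\frac{y(t)\,z(x)}{y(x)\,z(t)} .$$
Suppose an agent observes $s$, predicts honestly and reports the signal $x$, while her peer honestly reports $t$. The marginal densities cancel, and
$$\rho(x,q_s;t,q_t)=\frac{p(s,t)\,p(t,x)}{p(s,x)\,p(t,t)} . \tag{2}$$
For $x=s$ this is at most $1$, by the Cauchy–Schwarz inequality in $L^2(\mu)$. A cross ratio above $1$ is thus proof of a misreport, whatever the prior.

**Cross-ratio BTS.** The mechanism has two steps:

1. Every agent $i$ submits $(x_i,y_i)$.
2. Agent $i$ is matched with a random peer $j$ and receives
$$\underbrace{\min\Big\{1,\ \frac{y_i(x_i)\,y_j(x_j)}{y_i(x_j)\,y_j(x_i)}\Big\}}_{\text{information score}}+\underbrace{R(y_i,x_j)}_{\text{prediction score}} .$$

The payment is continuous and lies in $[0,2]$. Participation is therefore individually rational ex post, and scaling meets any budget.

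Say that $t$ lies *between* $s$ and $x$ if
$$p(s,t)\,p(t,x)>p(s,x)\,p(t,t).$$
Distinct signals are *adjacent* if no signal lies between them. This relation is symmetric.

**Theorem 1.** *For every $n\ge2$ and every prior, the cross-ratio BTS is incentive compatible. The best responses of an agent with signal $s$ are exactly the reports $(x,q_s)$ in which $x$ equals $s$ or is adjacent to $s$. In particular, the mechanism is strictly incentive compatible if and only if the prior has no adjacent pair.*

*Proof.* By (2), the honest report always has information score $1$. With $Q_s$ the distribution function of $q_s$,
$$U_s(s,q_s)-U_s(x,y)=\int(Y-Q_s)^2d\gamma+\int q_s(t)\Big(1-\frac1{\rho(x,y;t,q_t)}\Big)_+dt . \tag{3}$$
Both terms are nonnegative, and the first vanishes only for $y=q_s$. For $y=q_s$, the second integrand is continuous in $t$. By (2), it is positive exactly when $t$ lies between $s$ and $x$. So the second term vanishes exactly when there is no such $t$. $\square$

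## Priors without Adjacent Signals

Betweenness has a statistical meaning: relative to $t$, the signals $s$ and $x$ are evidence in opposite directions. Part (a) below is a strict form of the composition rule for totally positive kernels (Karlin 1968).

**Proposition 1.** *A stochastically relevant prior with $f>0$ has no adjacent pair in either of the following cases, whatever $\mu$ is.*

*(a) $\Sigma$ is an interval, the state is real, and $f(u'\mid\omega)/f(u\mid\omega)$ is nondecreasing in $\omega$ whenever $u<u'$.*

*(b) $\Sigma$ is convex and $f(u\mid\omega)=h(u)\exp(\omega\cdot u-a(\omega))$, with $\omega\in\mathbb R^d$.*

*Proof.* Fix $s\ne x$ and let $t=(s+x)/2$. In case (a), assume $s<x$. Put
$$X_1=\frac{f(s\mid\omega)}{f(t\mid\omega)},\qquad X_2=\frac{f(x\mid\omega)}{f(t\mid\omega)} .$$
Under the probability measure $f(t\mid\omega)^2d\mu/p(t,t)$, which is equivalent to $\mu$, both variables are square integrable and
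$$\operatorname{Cov}(X_1,X_2)=\frac{p(s,x)p(t,t)-p(s,t)p(t,x)}{p(t,t)^2}.$$
We show that this covariance is negative.

Let $W=\omega$ in case (a) and $W=\omega\cdot(x-s)$ in case (b). Then $X_1$ is a nonincreasing and $X_2$ a nondecreasing function of $W$. Neither is almost surely constant, since otherwise $q_s=q_t$ or $q_x=q_t$. With primes denoting an independent copy,
$$2\operatorname{Cov}(X_1,X_2)=\mathbb E\big[(X_1-X_1')(X_2-X_2')\big],$$
and the product is never positive.

Choose $a_1,a_2$ so that the events $\{X_1>a_1\}$ and $\{X_2\le a_2\}$ have probability strictly between $0$ and $1$. Both are lower sets in $W$, so they are nested. With positive probability, $W$ is in the smaller one and $W'$ is outside the larger one. The product is then negative. $\square$

Case (a) includes additive noise with any positive log-concave density. Case (b) includes Gaussian noise in any dimension, with an arbitrary distribution of the mean.

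### Gaussian Prior

Let $\omega\sim\mathcal N(\mu_0,\sigma_0^2)$, and let signals have distribution $\mathcal N(\omega,\sigma^2)$. Substituting the bivariate normal density in (2) gives
$$\rho(x,q_s;t,q_t)=\exp\Big(\frac{\sigma_0^2\,(t-s)(x-t)}{\sigma^2(\sigma^2+2\sigma_0^2)}\Big).$$
A liar who predicts honestly is penalized exactly when her peer's signal falls strictly between her true and her reported signal. The center needs no bound on $\sigma$ or $\sigma_0$.

If the center accepts only Gaussian predictions, each false signal $x$ has a loss bounded away from zero over all predictions. Indeed, suppose (3) tends to zero along a sequence $y_k$. Its first term forces $y_k\to q_s$ weakly, and hence pointwise, because all these densities are Gaussian. By Fatou's lemma the second term then has a positive lower limit, a contradiction.

With unrestricted predictions, every deviation still loses, but there is no such lower bound. A tall, narrow spike in $y$ at $x$ makes both terms of (3) small.

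### Generic Priors

Adjacency is also exceptional outside these families.

**Proposition 2.** *There are densities $g_1,\dots,g_N$, depending only on $\Sigma$, with the following property. Take any prior with $p\in C^2$, add $N$ states with these signal densities and weights $\lambda_1,\dots,\lambda_N$, and renormalize. For Lebesgue-almost every $\lambda\in(0,\infty)^N$, the new prior has at most countably many adjacent pairs. The honest report is then the unique best response with probability one.*

*Proof.* Write $(\alpha\otimes\beta)(s,t)=\alpha(s)\beta(t)$. Let $V$ be the space of functions $P(u)e^{-|u|^2}$, with $P$ a polynomial of degree at most $4$. Small perturbations of $P=1+|u|^4$ give a basis $e_1,e_2,\dots$ of positive functions. Let the $g_l$ be the functions $e_a+e_b$, $a\le b$, normalized on $\Sigma$. Then the kernels $g_l\otimes g_l$ span all kernels $\alpha\otimes\beta+\beta\otimes\alpha$ with $\alpha,\beta\in V$.

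Put $p_\lambda=p+\sum_l\lambda_l\,g_l\otimes g_l$ and
$$L_\lambda(s,x)=\log p_\lambda(s,x)-\tfrac12\log p_\lambda(s,s)-\tfrac12\log p_\lambda(x,x).$$
This function is nonpositive and vanishes on the diagonal. If $s$ and $x$ are adjacent, then $t\mapsto L_\lambda(s,t)+L_\lambda(t,x)$ is maximized at $t=x$. So is its second summand, and hence $\nabla_xL_\lambda(s,x)=0$. By symmetry, $\nabla_sL_\lambda(s,x)=0$. Adjacent pairs are thus zeros of the $C^1$ map
$$\Phi(\lambda,s,x)=\nabla_{s,x}L_\lambda(s,x)\in\mathbb R^{2d},\qquad s\ne x.$$

We claim that $\partial_\lambda\Phi$ is onto. The values and gradients of an element of $V$ can be prescribed freely at $s$ and $x$, using affine multiples of $|u-s|^2$ and $|u-x|^2$ for $P$. Given $v\in\mathbb R^d$, choose $\alpha,\beta\in V$ with $\nabla\alpha(s)=v$, $\beta(x)=1$, and all other values and gradients at $s$ and $x$ equal to zero. Moving $p_\lambda$ in the direction $\alpha\otimes\beta+\beta\otimes\alpha$ moves $\Phi$ in the direction $(v,0)/p_\lambda(s,x)$. Exchanging $s$ and $x$ gives the remaining directions.

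So $\Phi^{-1}(0)$ is a $C^1$ manifold of dimension $N$. By Sard's theorem for $C^1$ maps between manifolds of equal dimension (Sard 1942), almost every $\lambda$ is a regular value of its projection to $\mathbb R^N$. For such $\lambda$, the zeros of $\Phi(\lambda,\cdot,\cdot)$ are isolated and hence countable. $\square$

## Optimality of the Cross-Ratio BTS

A different mechanism might separate adjacent signals, perhaps by charging honest agents penalties that cancel on average. The next theorem excludes this for bounded continuous payments. It applies to each agent's payment separately, so the mechanism need not be symmetric.

**Theorem 2.** *Let $\tau$ be a bounded continuous two-agent payment function that is incentive compatible for every regular prior. Then, for every prior and every adjacent pair $s,x$,*
$$U_s(x,q_s)=U_s(s,q_s).$$

Fix such a $\tau$, with $|\tau|\le M$. We will show that $\tau$ ignores an agent's information report as long as the cross ratio is below $1$. Lemmas 1 and 2 supply the priors needed for this.

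A *finite kernel* is an everywhere positive finite sum $p=\sum_\omega g_\omega\otimes g_\omega$, where the $g_\omega$ are nonnegative, continuous and integrable. After scaling, it is the joint density of a prior with $f(\cdot\mid\omega)\propto g_\omega$ and $\mu(\omega)\propto(\int g_\omega)^2$. The posteriors are its normalized rows $p(s,\cdot)$.

**Lemma 1.** *$\tau$ is incentive compatible for every finite kernel.*

*Proof.* Let $\ell(u)=\exp(-2\sqrt{1+|u|^2})$. Approximate each $g_\omega$, locally uniformly and in $L^1$, by a sequence whose $k$-th term is a nonnegative compactly supported smooth function plus $\ell/k$. Add $d+1$ states with the functions $\ell(u)/k$ and $\ell(u)e^{u_l}/k$, $l=1,\dots,d$.

The resulting priors are stochastically relevant. Indeed, $q_s=q_t$ gives equality in the Cauchy–Schwarz inequality, so the likelihood vectors of $s$ and $t$ are proportional. The added states then force $s=t$.

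These priors are therefore regular. For every $t$, their posteriors at $t$ converge to $q_t$, locally uniformly and in $L^1$. Each incentive inequality passes to the limit by continuity and bounded convergence. $\square$

The next lemma builds a finite kernel with prescribed rows. For a finite set $J\subset\Sigma$, *cutoffs* are continuous functions $\chi_v:\Sigma\to[0,1]$, $v\in J$, with disjoint compact supports and $\chi_v=1$ near $v$.

**Lemma 2.** *Let $B=\sum_l\beta_l\beta_l^{\top}$ have positive entries, where the finitely many vectors $\beta_l\in\mathbb R^J$ are nonnegative. Let $A=B+\eta I$ with $\eta>0$. Let $F_u$, $u\in J$, be positive continuous integrable functions with $F_u(v)=A_{uv}$ for $v\in J$. Define*
$$\psi_v=\chi_v\min_{u\in J}\frac{F_u}{A_{uv}},\qquad G_u=F_u-\sum_vB_{uv}\psi_v,$$
$$p=\sum_{u,v}B_{uv}\,\psi_u\otimes\psi_v+\frac1\eta\sum_uG_u\otimes G_u. \tag{4}$$
*Then $p$ is a finite kernel, and $p(u,\cdot)=F_u$ for all $u\in J$.*

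*Proof.* At any point at most one $\psi_v$ is nonzero, and $B_{uv}\psi_v\le F_u$, strictly so if $u=v$. Hence $G_u\ge0$, and at every point some $G_u$ is positive. The first sum in (4) equals $\sum_l g_l\otimes g_l$ with $g_l=\sum_v\beta_l(v)\psi_v\ge0$. So $p$ has the required form.

To see that $p(\xi,\xi')>0$, suppose first that some $\psi$ is positive at $\xi$ and some $\psi$ is positive at $\xi'$. Then the first sum is positive. Otherwise all $G_u$ are positive at one of the two points, and the second sum is positive.

Finally, for $u,v\in J$ we have $\psi_v(u)=\mathbb 1_{u=v}$ and $G_v(u)=\eta\mathbb 1_{u=v}$. Thus $p(u,\cdot)=\sum_vB_{uv}\psi_v+G_u=F_u$. $\square$

**Lemma 3.** *If $\rho(s,y;t,z)<1$ and $\rho(x,y;t,z)<1$, then $\tau(s,y;t,z)=\tau(x,y;t,z)$.*

The proof compares each of the two reports with a common auxiliary report, under two different priors. Each comparison adds two incentive constraints, as in monotonicity arguments in mechanism design (Rochet 1987). The priors are built so that the auxiliary report cancels.

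*Proof.* Assume $s\ne x$. By symmetry, it suffices to prove $\tau(s,y;t,z)\ge\tau(x,y;t,z)$.

*Step 1: a matrix.* The inequality $y(t)z(v)<y(v)z(t)$ holds for $v=s,x$ and fails for $v=t$. It defines an open set, so it also holds at some third point $w$. Put $J_0=\{s,x,w\}$, $J=J_0\cup\{t\}$ and $c_u=z(u)/y(t)$. For $u,v\in J_0$ we have $z(u)z(v)/z(t)<c_uy(v)$. Fix $\eta>0$ so small that $\zeta=z(t)-\eta$ is positive and
$$z(u)z(v)/\zeta+2\eta<c_uy(v)\qquad(u,v\in J_0).$$
Let $e_u=c_uy(w)-z(u)z(w)/\zeta>0$ for $u=s,x$. In the coordinate order $(t,s,x,w)$, define
$$\beta_0=\frac{(\zeta,z(s),z(x),z(w))}{\sqrt\zeta},\quad \beta_1=\frac{(0,\eta,0,e_s)}{\sqrt\eta},\quad \beta_2=\frac{(0,0,\eta,e_x)}{\sqrt\eta}.$$
With $B$ and $A$ as in Lemma 2, we get $A_{tv}=z(v)$ for $v\in J$, and
$$A_{uw}=c_uy(w),\qquad A_{uv}<c_uy(v)\qquad(u,v\in\{s,x\}). \tag{5}$$
Fix cutoffs for $J$. Below, $k$ is a large integer and $C$ denotes constants independent of $k$.

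*Step 2: two priors.* Choose a continuous $\varphi\not\equiv0$ with $0\le\varphi\le y/k$ and $\varphi(t)=0$, supported within distance $1/k$ of $t$. For large $k$, $\chi_t=1$ on its support. Then choose continuous functions $h_v$, $v\in J_0$, with
$$0\le h_v\le\chi_v,\qquad h_v(v)=1,\qquad \int y\,h_v\le\frac1k\int\varphi .$$
Put $H_x=y$, $H_w=y+\varphi$ and $H_s=y+2\varphi$. Let $F_t=z$ and
$$F_u=c_uH_u\Big(1+\sum_{v\in J_0}\Big(\frac{A_{uv}}{c_uy(v)}-1\Big)h_v\Big)\qquad(u\in J_0).$$
These functions are positive, are bounded by $C(y+z)$, and satisfy $F_u(v)=A_{uv}$ on $J$. Let $p$ be the kernel (4), and let $q_\xi$ be its normalized rows.

For $u\in\{s,x\}$ put $E_u=c_uH_u-F_u$. By (5), $E_u\ge0$ and $E_u(u)>0$. Moreover, $E_u$ vanishes at $w$ and on $\operatorname{supp}\varphi$. Hence
$$p^u=p+\frac{E_u\otimes E_u}{E_u(u)}$$
is a finite kernel with
$$p^u(u,\cdot)=c_uH_u,\qquad p^u(w,\cdot)=F_w,\qquad p^u(\xi,\cdot)=p(\xi,\cdot)\ \text{ for }\xi\in\operatorname{supp}\varphi .$$
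Under $p^u$, the honest report at $u$ is $r_u=(u,H_u/\!\int H_u)$. The honest report at $w$ is $r_w=(w,F_w/\!\int F_w)$ under both kernels.

*Step 3: incentives.* Let $q^u_\xi$ denote the posteriors of $p^u$, and put
$$\Delta_u(\xi)=\tau(r_u;\xi,q^u_\xi)-\tau(r_w;\xi,q^u_\xi).$$
By Lemma 1, the signals $u$ and $w$ each prefer their own report, so
$$\int H_u\Delta_u\ge0\ge\int\frac{F_w}{c_w}\,\Delta_u .$$
We have $|\Delta_u|\le2M$, and the choice of the $h_v$ gives $\|F_w/c_w-H_w\|_1\le\frac Ck\int\varphi$. Therefore
$$\int(H_u-H_w)\Delta_u\ge-\frac Ck\int\varphi\qquad(u=s,x).$$
Now $H_s-H_w=\varphi$ and $H_x-H_w=-\varphi$. On $\operatorname{supp}\varphi$ we have $q^s_\xi=q^x_\xi=q_\xi$. When we add the two inequalities, the terms containing $r_w$ cancel:
$$\frac1{\int\varphi}\int\varphi(\xi)\big[\tau(r_s;\xi,q_\xi)-\tau(r_x;\xi,q_\xi)\big]\,d\xi\ge-\frac Ck . \tag{6}$$

*Step 4: the limit.* Let $k\to\infty$. We have $r_x=(x,y)$ and $r_s\to(s,y)$. Uniformly over $\xi\in\operatorname{supp}\varphi$, we have $\xi\to t$ and $F_u(\xi)\to A_{ut}$ for all $u\in J$. It follows that $\psi_u(\xi)-\psi_u(t)\to0$ and $G_u(\xi)-G_u(t)\to0$.

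All $\psi_u$ and $G_u$ are bounded by $C(y+z)$, and $p(t,\cdot)=z$. So (4) gives
$$|p(\xi,\cdot)-z|\le o(1)\,(y+z),$$
and $q_\xi\to z$ locally uniformly, again uniformly over $\xi\in\operatorname{supp}\varphi$. By continuity, the left side of (6) tends to $\tau(s,y;t,z)-\tau(x,y;t,z)$, which is therefore nonnegative. $\square$

*Proof of Theorem 2.* Let $s,x$ be adjacent and let $t\notin\{s,x\}$. By (2), both $\rho(s,q_s;t,q_t)$ and $\rho(x,q_s;t,q_t)$ are at most $1$. Take a continuous $\chi:\Sigma\to[0,1]$ with $\chi(t)=1$ and $\chi(s)=\chi(x)=0$, and let $z_k$ be the density proportional to $q_t(1+\chi/k)$.

Replacing $q_t$ by $z_k$ divides both cross ratios by $1+1/k$, so Lemma 3 applies. Letting $k\to\infty$ gives
$$\tau(s,q_s;t,q_t)=\tau(x,q_s;t,q_t).$$
Integrating against $q_s$ proves the claim. $\square$

Theorems 1 and 2 together give a characterization.

**Corollary 1.** *For any prior, the following are equivalent:*

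1. *Some bounded continuous two-agent mechanism is incentive compatible for all regular priors and strictly so for this prior.*
2. *The prior has no adjacent pair.*
3. *The cross-ratio BTS is strictly incentive compatible for this prior.*

Smoothness and stochastic relevance do not exclude adjacency.

**Proposition 3.** *There is a regular prior on $\mathbb R$ with five states in which every $s\ne0$ is adjacent to $-1/s$. Consequently, no bounded continuous two-agent mechanism is strictly incentive compatible for all stochastically relevant priors that satisfy (1), with the KL divergence, for some $\Theta$.*

*Proof.* Let $\theta_u=2\arctan u$ and $\kappa(u)=1/(\pi(1+u^2))$. Let $\omega$ be uniform on the five multiples of $2\pi/5$ in $[0,2\pi)$, and put
$$f(u\mid\omega)=\kappa(u)\Big(1+\tfrac13\cos(\theta_u-\omega)+\tfrac13\cos2(\theta_u-\omega)\Big).$$
These are densities, and their logarithms are smooth with bounded derivative. Averaging over $\omega$ gives $p(s,t)=\kappa(s)\kappa(t)K(\theta_s-\theta_t)$, where
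$$K(\theta)=1+a\cos\theta+a\cos2\theta,\qquad a=\tfrac1{18}.$$
For $s\ne t$ we have $\rho(s,q_s;t,q_t)=K(\theta_s-\theta_t)^2/K(0)^2<1$, so $q_s\ne q_t$. The prior is thus regular.

For $x=-1/s$ we have $\theta_x=\theta_s\pm\pi$. With $\theta=\theta_t-\theta_s$,
$$K(\theta)K(\theta+\pi)-K(0)K(\pi)=-a\sin^2\theta\,(4+a+2a\cos2\theta)\le0 .$$
So no $t$ lies between $s$ and $x$. The last claim follows from Theorem 2, since regular priors satisfy (1). $\square$

Continuity cannot simply be deleted from Theorem 2, because a discontinuous rule can recognize one particular prior. Mark the prior of Proposition 3 with a star. Add to the cross-ratio BTS a unit penalty when $y_j=q^*_{x_j}$ and $y_i=q^*_u$ for some $u\ne x_i$. Under the starred prior, this catches every report $(x,q^*_s)$ with $x\neq s$.

Honest agents almost never pay this penalty, under any prior. To see this, suppose $q_x=q^*_u$ with $u\ne x$, and let $T=\{t:q_t=q_t^*\}$. The symmetry of $p$ and $p^*$ makes $m/m^*$ constant on $T$. For $t\in T$ we also have
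$$m(x)\,q^*_u(t)=p(x,t)=\frac{m(t)}{m^*(t)}\,p^*(x,t).$$
So the nonconstant analytic function $p^*(u,\cdot)/p^*(x,\cdot)$ is constant on $T$, and $T$ has measure zero.

## Reporting One Additional Number

The obstruction in Theorem 2 disappears if each agent also says how likely her signal was a priori.

**Extended mechanism.** Agent $i$ submits $(x_i,y_i,a_i)$ with $a_i>0$. The honest report is $(s,q_s,m(s))$. She receives
$$\min\Big\{\frac{a_i\,y_i(x_j)}{a_j\,y_j(x_i)},\ \frac{a_j\,y_j(x_i)}{a_i\,y_i(x_j)}\Big\}+R(y_i,x_j).$$
This payment is again parameter-free, continuous, and in $[0,2]$.

**Theorem 3.** *For every $n\ge2$ and every stochastically relevant prior, the extended mechanism is strictly incentive compatible in all three reports.*

*Proof.* Suppose the agent observes $s$ and reports $(x,y,a)$, and her honest peer observes $t$. The first term is at most $1$, with equality exactly when $a\,y(t)=p(x,t)$. The honest report attains this for every $t$ and also maximizes the expected prediction score.

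Any best response must therefore have $y=q_s$ and $a\,q_s=p(x,\cdot)$ almost everywhere. Integrating gives $a=m(x)$, and so $q_s=q_x$. Stochastic relevance gives $x=s$. $\square$

## Conclusion

With two agents and conditionally i.i.d. signals, the parameter of the continuous BTS can be replaced by a test on four reported density values. The test preserves honesty for every prior in our setting and is strict whenever no two signals are adjacent. Among bounded continuous mechanisms that are incentive compatible for all regular priors, no other mechanism is strict for a larger set of priors. The remaining stochastically relevant priors need something more, and one extra reported number is enough.

Two questions remain open. We do not know whether a discontinuous or unbounded two-agent mechanism, with the original two reports, can be strict for all regular priors at once. Our results also concern only the honest equilibrium, and comparing its payoff with that of other equilibria is left for future work.
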